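# Limits on Efficient Verification of Interruptible Quantum Devices with Continuous Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum device is interruptible if it can be stopped after any layer of its circuit. Li, Yan, Jiang and Yu showed that such a device, with $n$ qubits, $d$ layers and a fixed finite gate set, can be reconstructed from $O(d\log(nd))$ runs. They asked for extensions to continuous gates and imperfect hardware. We prove that, with all-to-all connectivity and forward access only, no $\mathrm{poly}(d,\log n)$ extension to continuous gates exists. We construct known Clifford circuits of depth $O(\log^{3/2}n)$ in which static rotation errors of size $2^{-\Omega(\sqrt{\log n})}$ conceal one completely wrong gate at a known location. Detecting that gate takes $2^{\Omega(\sqrt{\log n})}$ runs, even for a noiseless, fully coherent verifier with unlimited memory and time. Verifiers that prepare each input from classical data, as the original algorithm does, need $n^{\Omega(1)}$ runs already at depth $O(\log n)$. For circuits with $h$ layers of continuous $Z$-rotations, a cost of $f(h)\,\mathrm{poly}(d,\log n)$ is achievable with $f(h)=2^{O(h)}$ and requires $f(h)=2^{\Omega(h)}$. The proof rests on a shallow block of miscalibrated gates that halves the adaptivity of any verifier probing the circuit behind it.

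## I. Introduction

Quantum processors have outgrown classical simulation, and checking their operation has become a problem in its own right. Black-box methods scale poorly. Process tomography takes exponentially many runs, and so does learning a logarithmic-depth circuit in diamond distance [2].

Li, Yan, Jiang and Yu [1] proposed to use a capability of real control electronics: execution can be halted between layers. Their verifier learns one layer, undoes it on a trusted processor, and moves on to the next. For a finite gate set, each layer is identified exactly from $O(\log(nd))$ runs, so errors never accumulate. Physical gates, however, have continuous parameters, and the extension to continuous gate sets is the first open direction in [1].

*Does interruption still allow verification with $\mathrm{poly}(d,\log n)$ runs when rotation angles vary continuously?*

There are reasons to expect so. Given direct access to a layer, all its angles can be estimated to constant accuracy from $O(\log n)$ uses. An unknown layer of $Z$-rotations can even be inverted exactly, without learning it, by conjugating it with $X$ gates. Existing black-box lower bounds do not apply, since they rely on hiding the interior of the circuit.

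We nevertheless answer the question in the negative, for a task much easier than reconstruction.

*The circuit is known, and every gate is almost perfect, except possibly one specified gate in the last layer. Is that gate nearly right or completely wrong?*

In outline, we purify the unknown angles into a register that accumulates an integer vector with each run. We then build a block whose outputs can be generated from this register before its inputs arrive, at a bounded cost in amplitude. The circuit behind the block can therefore answer two consecutive rounds of queries at once. Nesting $L$ blocks reduces $2^L$ rounds to one, and a final block hides the suspect gate from a single round.

### Key Contribution

The lower bounds concern worst-case circuits with all-to-all connectivity, and verifiers that can run any prefix forwards.

- **Arbitrary verifiers.** Detecting one faulty gate requires $2^{\Omega(\sqrt{\log n})}$ queries at depth $O(\log^{3/2}n)$, although the errors in all other gates tend to zero. This excludes every $\mathrm{poly}(d,\log n)$ algorithm.
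- **Verifiers with classically chosen inputs.** These require $n^{\Omega(1)}$ queries at depth $O(\log n)$, with only 13 continuous layers. The bound allows adaptivity, entangled inputs and collective measurements.
- **The cost of a continuous layer.** Among query bounds of the form $f(h)\,\mathrm{poly}(d,\log n)$, where $h$ counts the layers of $Z$-rotations, the optimal factor is $f(h)=2^{\Theta(h)}$.

## II. Circuit Construction

### A. Layered Interruptible Circuits

*Layered circuits.* A device implements $C=U_d\cdots U_1$ on $n$ qubits. A *discrete layer* is a tensor product of gates from $\{I,H,\mathrm{CNOT}\}$, with no restriction on which qubits are paired. A *rotation layer* has the form $\bigotimes_j e^{i\theta_jZ}$. There are $h$ rotation layers, and their angles are the same in every run.

*Interruptible circuits.* Write $C_k=U_k\cdots U_1$ and $C_0=I$. A *query* applies $\sum_{k=0}^d|k\rangle\langle k|\otimes C_k$. Between queries, the verifier may perform any quantum operation. An *$R$-round verifier* makes its queries in $R$ parallel batches of prescribed sizes. Every $T$-query verifier is a $T$-round verifier.

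A *fresh-input verifier* may use any number of batches. It chooses the size, prefix indices and input state of each batch from its earlier classical outcomes. The input may be entangled across the batch and with a new reference system. Outputs may be stored and measured jointly at any time, but are never fed back into the device. The algorithm of [1] is of this type.

*Fault detection.* A *specification* lists the discrete layers and the positions of the rotation layers, which include the last layer. Fault detection with tolerance $\gamma$ asks the verifier to distinguish two cases with probability at least $2/3$:

- *Good:* every angle is within $\gamma$ of $0$.
- *Faulty:* the angle on qubit 1 in the last layer is within $\gamma$ of $\pi/2$, and every other angle is within $\gamma$ of $0$.

For $\gamma=0$, one query suffices. For small $\gamma$, any algorithm that reconstructs each gate to small constant accuracy solves the problem.

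### B. Construct a single block

Logarithms are base 2. Fix a sufficiently large query budget $T$, and set

$$
M=T^3+T,\quad \eta=\frac1{10(T+1)^4},\quad \beta=\frac{\eta^2}{2M^6},\quad \Lambda=\frac{32(T+1)^3}{\beta},\quad \kappa=2^{-\Lambda}.
$$

Thus $\Lambda=\Theta(T^{29})$. Products of vectors are coordinatewise, and $\operatorname{avg}$ is the mean of the coordinates. The following lemma is proved in the Appendix.

**Lemma 1 (Shallow balanced codes).** *For $s\ge2$ there is a linear map $E:\mathbb F_2^s\to\mathbb F_2^N$ such that $c(\xi)=(-1)^{E\xi}$ satisfies $|\operatorname{avg}c(\xi)|\le\beta$ for all $\xi\ne0$. A CNOT circuit on $W=O(s\beta^{-3}\log^2s)$ qubits, of depth $O(\log W)$, maps $|\xi,u,v\rangle$ to $|\xi,u+E\xi,v\rangle$ for every value $v$ of its work register. It uses $\xi$ only as controls.*

A *stage* acts on a data register with value $z\in\mathbb F_2^s$ and two auxiliary registers of $N$ qubits. Use Lemma 1 with message length $3s$, and put

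$$c_1(z)=c(z,0,0),\qquad c_2(z)=c(0,z,0),\qquad c_3(z)=c(0,0,z).$$

Write the auxiliary basis states as sign vectors $y^1,y^2\in\{\pm1\}^N$, and let $y^3=y^1y^2$. The stage has three *steps*. Step $r$ has its own angles $\theta^r\in\mathbb R^N$ and multiplies the basis state by

$$\exp\!\big(i\,\theta^r\cdot(y^rc_r(z))\big).\tag{1}$$

To implement it, compute $y^rc_r(z)$ in one auxiliary register by CNOT gates, apply a rotation layer there, and uncompute. Each step acts as the identity on its work qubits, so we omit them from the notation.

A *block* with data register $X$ is the circuit

$$G=S_4\,H_X\,S_3\,H_X\,S_2\,H_X\,S_1,$$

where $H_X$ applies $H$ to every qubit of $X$. The four stages have separate auxiliary registers. Stages 2, 3 and 4 have data register $X$. The data register of stage 1 consists of $X$ **together with the auxiliary registers of stages 2, 3 and 4**.

### C. Construct multi-block circuits

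Let $G_0$ be a block with $m_0=\Lambda^2$ data qubits, including qubit 1. Let $U_\vartheta$ be a rotation layer on these qubits. For $i\ge1$, let $G_i$ be a block whose data register consists of all $m_i$ data and auxiliary qubits of $G_{i-1}$. Define

$$C^{(0)}=U_\vartheta G_0,\qquad C^{(i)}=C^{(i-1)}G_i.$$

By Lemma 1, $G_i$ uses at most $m_i\,\mathrm{poly}(T,\log m_i)$ qubits, including work qubits. This is $m_iT^{O(1)}$ as long as $\log m_i\le T$. For $L\le\lceil\log T\rceil$, induction therefore gives the following parameters for $C^{(L)}$:

$$n\le T^{O(L+1)},\qquad d=O\big((L+1)^2\log T\big),\qquad h=12L+13.\tag{2}$$

In the *good distribution*, all the angles introduced above are independent, with density proportional to $\cos^{4T^3}(\theta/2)$ on $[-\pi,\pi]$. The *faulty distribution* adds $\pi/2$ to $\vartheta_1$. An unshifted angle satisfies

$$
\Pr[|\theta|>1/T]\le(4T^3+1)e^{-T/2},\qquad
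|\mathbb E e^{ik\theta}|\le1-\frac1{2T^3+1}\quad(k\in\mathbb Z\setminus\{0\}).\tag{3}
$$

Indeed, the mean of $\cos^{4T^3}(\theta/2)$ over the circle is $2^{-4T^3}\binom{4T^3}{2T^3}\ge1/(4T^3+1)$, and $\cos(\theta/2)\le e^{-\theta^2/8}$. The second bound follows from $\mathbb Ee^{ik\theta}=\binom{4T^3}{2T^3+k}/\binom{4T^3}{2T^3}$.

A *truncation* keeps all discrete layers and omits all rotation layers after some point. An omitted step then acts as the identity. Every prefix equals a truncation followed by a known unitary, namely the inverse of the remaining discrete layers. We may therefore analyze queries to truncations.

### D. Eliminating unknown angles using a ledger

We purify the angles of one block and pass to the Fourier basis, as in the compressed-oracle method [3], [4]. The square root of the density above is a trigonometric polynomial of degree $T^3$. Replace each angle by a register in this state. Inner products of purified states then equal expected inner products over these angles.

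We call these registers the *ledger* of the block. Its Fourier basis states are integer vectors, and multiplication by (1) becomes the translation

$$\ell^r\longmapsto\ell^r+y^rc_r(z).\tag{4}$$

The verifier never acts on the ledger. Its entries start in $[-T^3,T^3]$ and change by at most one per query. Before a batch of $t$ queries, the state is thus supported on ledgers with entries in $[-(M-t),M-t]$. We call such ledgers and states *admissible*.

## III. Verification Lower Bound

**Theorem 1 (Calibration errors conceal a faulty gate).** *There is an absolute constant $K$ such that, for all sufficiently large $T$ and every integer $0\le L\le\lceil\log T\rceil$, some specification with*

$$n\le T^{K(L+1)},\qquad d\le K(L+1)^2\log T,\qquad h=12L+13$$

*has the following property. No verifier making at most $T$ queries in at most $2^L$ rounds solves fault detection with tolerance $1/T$. For $L=0$, no fresh-input verifier making at most $T$ queries solves it either.*

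**Corollary 1.**

1. *For all large $n$, fault detection requires $2^{\Omega(\sqrt{\log n})}$ queries for some specification of depth $O(\log^{3/2}n)$, at tolerance $2^{-\Omega(\sqrt{\log n})}$.*
2. *For all large $n$, fresh-input verifiers require $n^{\Omega(1)}$ queries for some specification of depth $O(\log n)$ with $h=13$, at tolerance $n^{-\Omega(1)}$.*
3. *Fix a positive tolerance and a nondecreasing function $f$. If $f(h)\,\mathrm{poly}(d,\log n)$ queries suffice for every specification, then $f(h)=2^{\Omega(h)}$. If $f(d)\,\mathrm{polylog}(n)$ queries suffice, then $f(d)=2^{\Omega(d^{1/3})}$.*

*Proof.* Taking $T=2^L$ removes the restriction on rounds and gives $\log n=O(L^2)$, $d=O(L^3)$ and $h=\Theta(L)$. This proves parts 1 and 3, after padding with idle qubits. For part 2, take $L=0$ and $T=\lfloor n^{1/K}\rfloor$. ∎

Theorem 1 follows from two lemmas. An *$R$-round process* for $C^{(i)}$ is an angle-dependent vector

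$$\psi=V_RQ_R\cdots V_1Q_1v.$$

Here $\|v\|\le1$, the $V_j$ are contractions, and neither depends on the angles. Each $Q_j$ applies truncations of $C^{(i)}$ to separate registers, with at most $T$ truncations in total. Empty rounds are allowed. For two angle-dependent vectors in the same space, put

$$\Delta(\psi,\psi')=\big|\mathbb E_{\rm good}\langle\psi,\psi'\rangle-\mathbb E_{\rm faulty}\langle\psi,\psi'\rangle\big|.$$

Let $\Delta_i$ be its supremum over pairs of $2^i$-round processes for $C^{(i)}$.

**Lemma 2 (A block halves the rounds).** *For $i\ge1$, $\Delta_i\le(3\Lambda^2)^{2T}\Delta_{i-1}+12T\kappa$.*

**Lemma 3 (A block hides the last layer).** *Suppose each of $\psi,\psi'$ is obtained by applying an angle-independent contraction to the purified final state of a fresh-input verifier making at most $T$ queries to $C^{(0)}$. Then $\Delta(\psi,\psi')\le6T\kappa$. In particular, $\Delta_0\le6T\kappa$.*

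*Proof of Theorem 1.* Use $C^{(L)}$, whose size is given by (2). Purify the verifier and expand every query over its prefix index. The accepted part of the final state is a sum of at most $(d+1)^T$ processes with $2^L$ rounds. By Lemmas 2 and 3, the acceptance probabilities under the two distributions differ by at most

$$(d+1)^{2T}(3\Lambda^2)^{2TL}\cdot12T(L+1)\kappa=2^{O(T\log^2T)-\Lambda}=o(1).$$

For a fresh-input verifier and $L=0$, Lemma 3 gives a difference of $o(1)$ directly. By (3), each distribution violates its promise with probability at most $nh(4T^3+1)e^{-T/2}=o(1)$. A correct verifier would therefore have a difference of at least $1/3-o(1)$. ∎

### A. What a stage records

Consider one stage and a batch of queries $a=1,\dots,t$, with data values $z_a$ and auxiliary values $y_a^r$. Set $y_a^r=0$ if query $a$ omits step $r$. A query *enters* the stage if it performs step 1, and *completes* it if it performs all three steps. By (4), the stage's ledger changes from $\ell$ to $\ell'$, where

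$$\ell'^r=\ell^r+\sum_{a=1}^t y_a^rc_r(z_a).\tag{5}$$

Put $z_0=0$ and $y_0^r=\ell^r$. The *test vectors* of $(\ell,y)$ are the vectors $y^1_{b_1}y^2_{b_2}y^3_{b_3}$ and $y_b^ry_{b'}^r$, with all subscripts in $\{0,\dots,t\}$. There are at most $4(T+1)^3$ of them.

Write $\hat g(\xi)=\operatorname{avg}(g\,c(\xi))$, and call $\xi=(\xi_1,\xi_2,\xi_3)$ *heavy* for $g$ if $|\hat g(\xi)|\ge\eta$. Let $\mathcal L(\ell,y)$ contain the eight subset sums of $\xi_1,\xi_2,\xi_3$, for every $\xi$ that is heavy for some test vector. Also define

$$\Gamma_\ell(z)=\operatorname{avg}\big(\ell^1\ell^2\ell^3c(z,z,z)\big),\qquad \mathcal K(\ell)=\{z:|\Gamma_\ell(z)|\ge1/2\}.$$

The list $\mathcal K(\ell)$ depends on the ledger alone. Any $z$ with $|\Gamma_\ell(z)|\ge\eta$ belongs to $\mathcal L(\ell,y)$. These definitions apply when the entries of $\ell$ lie in $[-M,M]$. Otherwise both lists are declared empty.

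The lists are short, by the argument behind the Johnson bound. If $q$ messages are heavy for a test vector, Cauchy–Schwarz gives $q\eta\le M^3\sqrt{q+q^2\beta}$, so $q\le1/\beta$. Hence

$$\mathcal K(\ell)\subseteq\mathcal L(\ell,y),\qquad|\mathcal L(\ell,y)|\le\Lambda.\tag{6}$$

For $b\in\{0,\dots,t\}\setminus\{a\}$, query $a$ has an *incoming link* with $b$ if $z_a+z_b\in\mathcal L(\ell,y)$. It has an *outgoing link* with $b$ if $z_a+z_b\in\mathcal L(\ell',y)$.

**Lemma 4 (Recording).** *Let $\ell$ be admissible.*

1. *If $a$ completes the stage and has no outgoing link, then $z_a\in\mathcal K(\ell)$.*
2. *If $a$ completes the stage and has at most one incoming link, and none with $0$, then it has an outgoing link with $0$.*
3. *If no entering query has an incoming link, then for every $z$,*
$$\big|\Gamma_{\ell'}(z)-\Gamma_\ell(z)-\#\{a:\ a\text{ completes the stage},\ z_a=z\}\big|\le\frac1{10T}.$$

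*Proof.* Write $g_{\mathbf b}=y^1_{b_1}y^2_{b_2}y^3_{b_3}$. Expanding (5) gives

$$\Gamma_{\ell'}(z)=\sum_{\mathbf b\in\{0,\dots,t\}^3}\hat g_{\mathbf b}(z+z_{b_1},\,z+z_{b_2},\,z+z_{b_3}).\tag{7}$$

For $a\ge1$, the vector $g_{(a,a,a)}$ is all ones if $a$ completes the stage, and zero otherwise.

For part 3, the term $(0,0,0)$ is $\Gamma_\ell(z)$. The term $(a,a,a)$ equals 1 if $a$ completes the stage and $z_a=z$. Otherwise its modulus is at most $\beta\le\eta$. Every other nonzero term has $b_r=a$ for an entering query $a$, and $b_{r'}\ne a$ for some $r'$. If its argument were heavy, adding components $r$ and $r'$ would give an incoming link. The total error is thus at most $(T+1)^3\eta\le1/(10T)$.

For part 1, solve (5) for $\ell$ and expand $\Gamma_\ell(z_a)$ in the same way, using the test vectors of $(\ell',y)$. The term $(a,a,a)$ is $-1$. Every other term has a component $z_a+z_b$ with $b\ne a$, so its argument is not heavy. Therefore $|\Gamma_\ell(z_a)+1|\le(T+1)^3\eta<1/2$.

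For part 2, suppose there is no outgoing link with $0$. Multiplying (5) by $y_a^rc_r(z_a)$ gives

$$\operatorname{avg}\big(\ell'^ry_a^rc_r(z_a)\big)=1+\sum_{b\in\{0,\dots,t\}\setminus\{a\}}\operatorname{avg}\big(y_a^ry_b^rc_r(z_a+z_b)\big).$$

The left side, and every summand without an incoming link, have modulus less than $\eta$. So there is a linked index $b\ge1$. It is unique, and for all three $r$,

$$\operatorname{avg}\big(y_a^ry_b^rc_r(\zeta)\big)\le-1+(T+1)\eta,\qquad\zeta=z_a+z_b.$$

In particular, $b$ completes the stage. Each of these three sign vectors equals $-1$ outside a fraction $(T+1)\eta/2$ of the coordinates. Their product is $c(\zeta,\zeta,\zeta)$, which therefore has mean below $-1/2$. This contradicts Lemma 1, since every codeword has mean at least $-\beta$. ∎

### B. Consecutive stages

Let $\mathbf G$ be the unitary by which a batch acts on one block and its ledger. The block has $m\ge\Lambda^2$ data qubits, and $X_a$ is the data register of query $a$.

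A *path* specifies the initial ledger, all auxiliary values, and the value $x_{a,j}$ of each $X_a$ at each stage $j$. It maps an initial basis state to a final basis state, with amplitude

$$\prod_a\prod_{j=1}^32^{-m/2}(-1)^{x_{a,j}\cdot x_{a,j+1}}.\tag{8}$$

For a function $\chi$ on paths, let $\mathbf G[\chi]$ be the sum of these contributions weighted by $\chi$. Thus $\mathbf G[1]=\mathbf G$.

The data value at stage 1 is $z_{a,1}=(x_{a,1},w_a)$, where $w_a$ lists the auxiliary values of the other stages. Write $\mathcal K_j$ and $\mathcal L_j^-$ for the lists of stage $j$ before the batch, and $\mathcal L_j^+$ for its list after the batch. Call query $a$ *generic* if $x_{a,4}$ has Hamming distance greater than $m/4$ from

$$\operatorname{span}_{\mathbb F_2}\big(\{\mathbf 1\}\cup\mathcal L_4^-\cup\{x_{b,4}:b\ne a\}\big),$$

where $\mathbf 1$ is the all-ones string.

The *pattern* of a path records all links at all stages, which data values lie in $\mathcal K_j$, and which queries are generic. There are at most $2^{13T^2}$ patterns. Each recorded condition concerns one stage. Restricting $\mathbf G$ to a pattern therefore inserts a diagonal projector at each stage.

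We use a form of the Donoho–Stark uncertainty principle [5]. Let $\Pi,\Pi'$ be diagonal projectors that allow at most $p$ and $p'$ values of $X_a$, respectively, for each value of the other registers. Suppose that no $X_b$ with $b\ne a$ is read by both. If $\mathbf H$ applies Hadamard gates to all the registers $X_b$, then

$$\|\Pi'\,\mathbf H\,\Pi\|\le\sqrt{pp'2^{-m}}.\tag{9}$$

To see this, commute the Hadamard gates on each $X_b$, $b\ne a$, past a projector that does not read it. The remaining operator is block diagonal. Each block has at most $pp'$ nonzero entries, all of modulus $2^{-m/2}$.

A pattern has a *clash* if some query has an outgoing link with $b$ at stage $j$ and an incoming link with $b'$ at stage $j+1$, unless $b=b'\ne0$. By (6) and (9), the restriction of $\mathbf G$ to such a pattern has norm at most $\Lambda2^{-m/2}$.

**Lemma 5 (Two kinds of query).** *Consider a path with an admissible initial ledger and no clash, and a query $a$ that completes stage 3.*

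1. *If $x_{a,2}\in\mathcal K_2$, then $z_{a,1}\in\mathcal K_1$.*
2. *If $x_{a,2}\notin\mathcal K_2$, then $x_{a,3}\in\mathcal L_3^+$. If this query also completes stage 4, then $x_{a,4}\in\mathcal L_4^+$.*

*Proof.* In the first case, $a$ has an incoming link with $0$ at stage 2. It thus has no outgoing link at stage 1, and Lemma 4(1) applies.

In the second case, Lemma 4(1) gives an outgoing link at stage 2. Hence $a$ has at most one incoming link at stage 3, and none with $0$. Lemma 4(2) gives an outgoing link with $0$ at stage 3. Consequently $a$ has no incoming link at stage 4, and Lemma 4(2) applies again if $a$ completes that stage. ∎

### C. Eliminating half of the rounds

In the first case of Lemma 5, the old ledger knows enough to produce the query's output. In the second case, half of a maximally entangled state can serve as the output. Neither method needs the input.

**Lemma 6 (Outputs before inputs).** *Let $F$ be the set of queries in a batch that complete the block. There is an operator*

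$$\widetilde{\mathbf G}=\sum_{\nu=1}^{3^{|F|}}B_\nu A_\nu,\qquad\|A_\nu\|,\|B_\nu\|\le\Lambda^{|F|},$$

*that differs from $\mathbf G$ by at most $\kappa$ on admissible unit vectors and changes each ledger entry by at most $t$. Each $A_\nu$ takes only the ledger as input. It returns the ledger, a memory, and the output data registers of all queries in $F$. The operator $B_\nu$ does not act on these output registers.*

*Proof.* Define the indicators

$$\mathsf I_a=[z_{a,1}\in\mathcal K_1],\qquad\mathsf J_a=[x_{a,2}\in\mathcal K_2],\qquad\mathsf N_a=[x_{a,3}\in\mathcal L_3^+,\ x_{a,4}\in\mathcal L_4^+].$$

Set $\widetilde{\mathbf G}=\mathbf G[\chi]$, where

$$\chi=\prod_{a\in F}(\mathsf I_a\mathsf J_a+\mathsf N_a-\mathsf J_a\mathsf N_a).$$

This function takes values in $\{0,1\}$ and depends only on the pattern. By Lemma 5, it equals 1 on admissible paths without a clash. The error is therefore at most $2^{13T^2}\Lambda2^{-m/2}\le\kappa$.

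Expand the product. In each of the $3^{|F|}$ terms, every $a\in F$ has type $\mathsf{IJ}$, $\mathsf N$ or $\mathsf{JN}$. We factor one term, absorbing its sign into $B$.

To *guess* from a list means to append the unnormalized sum of its basis states. To *erase* against a list means to apply the adjoint map. When controlled on the registers that determine the list, both maps have norm at most $\sqrt\Lambda$. To *check* a guess means to apply the contraction $|u\rangle_{\rm guess}|u'\rangle\mapsto\delta_{uu'}|u'\rangle$.

The operator $A$ does the following.

1. Before changing the ledger, it guesses $x_{a,2}$ from $\mathcal K_2$ for types $\mathsf{IJ}$ and $\mathsf{JN}$. It also guesses $(x_{a,1},w_a)$ from $\mathcal K_1$ for type $\mathsf{IJ}$.
2. For type $\mathsf{IJ}$, it applies the sign $(-1)^{x_{a,1}\cdot x_{a,2}}$. It then runs $S_4H_XS_3H_XS_2$ on the guessed $x_{a,2}$ and $w_a$, updating the ledger. The resulting data register is the output.
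3. For types $\mathsf N$ and $\mathsf{JN}$, it creates $2^{-m/2}\sum_x|x\rangle|x\rangle$. One half is the output, and the other is a memory register $X_a'$.

The operator $B$ receives the actual inputs and does the following.

1. For type $\mathsf{IJ}$, it checks the guess $(x_{a,1},w_a)$, runs $S_1$, and applies $2^{-m/2}\sum_x\langle x|$ to $X_a$.
2. For types $\mathsf N$ and $\mathsf{JN}$, it runs $H_XS_1$, checks the guess $x_{a,2}$ if there is one, and runs $S_3H_XS_2$. It applies $(-1)^{x\cdot x'}$ to the values $x,x'$ of $X_a,X_a'$. It then runs $S_4$ with data register $X_a'$.
3. It runs the truncated block on each query outside $F$.
4. After all ledger updates, it erases $X_a$ against $\mathcal L_3^+$ and $X_a'$ against $\mathcal L_4^+$, for types $\mathsf N$ and $\mathsf{JN}$.

Ledger translations commute, so the final ledger is that of the corresponding path. The guesses use the initial lists, and the erasures use the final lists. Each query receives the three signs and the three factors $2^{-m/2}$ in (8). Hence $BA$ is exactly the required sum over paths. There are at most two guesses and two erasures per query, which proves the norm bounds. ∎

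*Proof of Lemma 2.* Take a $2^i$-round process for $C^{(i)}$, and purify only the angles of $G_i$. A query that does not complete $G_i$ is followed by known gates, which we absorb into the next contraction. We can then write $Q_j=O_j\mathbf G_j$. Here $O_j$ applies truncations of $C^{(i-1)}$ to the data registers of the queries that complete $G_i$.

Replace $\mathbf G_j$ by $\widetilde{\mathbf G}_j$ in every nonempty even round. For every value of the remaining angles, the final vector changes by at most $(1+\kappa)^T-1\le2T\kappa$.

Consider a term $BA$ in an even round $j$. The operator $A$ commutes with $V_{j-1}O_{j-1}$, which does not touch the ledger of $G_i$. The operator $O_j$ acts only on the output registers created by $A$. Therefore

$$O_j\,B\,A\,V_{j-1}\,O_{j-1}=B\,V_{j-1}\,(O_j\otimes O_{j-1})\,A.$$

On the right, the two rounds of queries to $C^{(i-1)}$ occur in parallel.

Now regard the ledger of $G_i$ as workspace. The modified vector is a linear combination of $2^{i-1}$-round processes for $C^{(i-1)}$. Its coefficients are independent of the angles, and their absolute values sum to at most $(3\Lambda^2)^T$.

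Apply this to both $\psi$ and $\psi'$. The approximation changes each of the two expected inner products by at most $6T\kappa$. Expanding the linear combinations gives the claim. ∎

### D. Hiding the last layer

*Proof of Lemma 3.* Purify the angles of $G_0$, but not $\vartheta$. Here $m=\Lambda^2$.

*Step 1: Restrict to generic queries.* Let $\mathbf G'$ keep only the paths on which every query entering stage 4 is generic. This inserts one projector, so $\mathbf G'$ is a contraction. Let $\phi$ be an admissible unit vector of the ledger and stored outputs, and let $v$ be a fresh unit input. We claim that

$$\|(\mathbf G-\mathbf G')(\phi\otimes v)\|\le\kappa.\tag{10}$$

Consider a discarded pattern and a nongeneric query $a$ that enters stage 4. Lemma 5 leaves three cases.

- The pattern has a clash. Its norm is at most $\Lambda2^{-m/2}$.
- We have $x_{a,3}\in\mathcal L_3^+$. Given the other registers, at most $2^{\Lambda+T}\cdot2^me^{-m/8}$ values of $x_{a,4}$ are nongeneric, by Hoeffding's bound on the size of a Hamming ball. The condition $x_{a,3}\in\mathcal L_3^+$ reads no other data register. By (9), the norm is at most $(\Lambda2^{\Lambda+T}e^{-m/8})^{1/2}$.
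- We have $z_{a,1}\in\mathcal K_1$ and $x_{a,2}\in\mathcal K_2$. Split $v$ according to whether the value of $z_{a,1}$ has probability at least $2^{-m/2}$ under $v$. There are at most $2^{m/2}$ such values, so (9) bounds their contribution by $\sqrt\Lambda\,2^{-m/4}$. The other part is in tensor product with the ledger. Its projection onto $z_{a,1}\in\mathcal K_1$ therefore has squared norm at most $\Lambda2^{-m/2}$.

Each contribution is $2^{-\Omega(\Lambda^2)}$. Summing over at most $2^{13T^2}$ patterns proves (10).

Before each batch, the global state has the form $\sum_\tau|\tau\rangle\,\phi_\tau\otimes v_\tau$, where $\tau$ is the classical transcript. This remains true if earlier batches use $\mathbf G'$. Distinct transcripts are orthogonal. Replacing the batches in chronological order thus changes $\psi$ by at most $T\kappa$. Call the result $\widetilde\psi$, and define $\widetilde\psi'$ likewise.

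*Step 2: The ledger retains the data.* A *history* is a sequence of retained paths, one per batch, with matching ledgers. It *records* $x_{a,4}$ whenever query $a$ completes stage 4. From now on, $\Gamma$ and $\ell$ refer to stage 4.

A generic query has no incoming link at stage 4. Lemma 4(3) therefore applies to every batch, with total error at most $1/10$. A recorded string $x$ has $|\Gamma(x)|<\eta$ before its batch, and $\Gamma(x)\ge1-\eta-1/10>1/2$ at all later times. It remains in $\mathcal K$, and genericity prevents it from being recorded twice.

Thus the strings that reach the last rotation layer form a set $\mathcal S\subseteq\mathcal K(\ell)$, where $\ell$ is the final ledger. The history depends on $\vartheta$ only through the phase

$$e^{i\vartheta\cdot u_{\mathcal S}},\qquad u_{\mathcal S}=\sum_{x\in\mathcal S}(-1)^x\in\mathbb Z^m.$$

Take a history of $\widetilde\psi$ and a history of $\widetilde\psi'$ with the same final $\ell$ and different sets $\mathcal S,\mathcal S'$. We claim that $u_{\mathcal S}$ and $u_{\mathcal S'}$ differ in more than $m/4$ coordinates.

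Let $D=\mathcal S\triangle\mathcal S'\subseteq\mathcal K(\ell)$. One of the histories records an element of $D$. In that history, take the last batch that does so, and an element $x\in D$ that it records. Any element of $D$ not recorded in this batch is not recorded later either. It therefore has $|\Gamma|\ge1/2-1/10$ at the start of the batch, and belongs to $\mathcal L_4^-$.

Since the query recording $x$ is generic, the sum $\sigma=\sum_{x'\in D}x'$ over $\mathbb F_2$ is at distance greater than $m/4$ from both $0$ and $\mathbf 1$. On any coordinate where $u_{\mathcal S}$ and $u_{\mathcal S'}$ agree, the bit of $\sigma$ equals $(|\mathcal S|-|\mathcal S'|)/2$ modulo 2. So $\sigma$ is constant on these coordinates, and the claim follows.

*Step 3: Average over the last layer.* Group the histories as

$$\widetilde\psi=\sum_\ell|\ell\rangle\sum_ue^{i\vartheta\cdot u}v_{\ell,u},$$

where $v_{\ell,u}$ does not depend on $\vartheta$. For each $\ell$, at most $2^\Lambda$ values of $u$ occur. Since $\|\widetilde\psi\|\le1$ for every $\vartheta$, Parseval's identity gives $\sum_{\ell,u}\|v_{\ell,u}\|^2\le1$. The same statements hold for $\widetilde\psi'$, and

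$$\mathbb E\langle\widetilde\psi,\widetilde\psi'\rangle=\sum_{\ell,u,u'}\mathbb E\big[e^{i\vartheta\cdot(u'-u)}\big]\langle v_{\ell,u},v'_{\ell,u'}\rangle.$$

The terms with $u=u'$ are identical under the two distributions. By Step 2, (3) and Cauchy–Schwarz, the other terms have total modulus at most

$$2^\Lambda\Big(1-\frac1{2T^3+1}\Big)^{m/4}\le\kappa$$

under either distribution. Including the errors from Step 1 gives $\Delta(\psi,\psi')\le4T\kappa+2\kappa\le6T\kappa$. ∎

## IV. Verification Algorithm

Recursive spin echo attains the exponential dependence on $h$ in Corollary 1(3).

**Theorem 2.** *Fault detection with tolerance at most $1/2$ is solvable with $2^{h-1}$ queries. Suppose instead that only the positions of the $h$ rotation layers are known, and that the angles are arbitrary. For $0<\epsilon,\delta<1/2$, $O(2^hd\,\epsilon^{-2}\log(nd/\delta))$ queries suffice to identify every discrete layer and estimate every angle modulo $\pi$ within $\epsilon$, with probability at least $1-\delta$.*

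*Proof.* Once the discrete layers up to $k$ are known, we implement $C_k^\dagger$ exactly with $q_k$ queries, starting from $q_0=0$. A discrete layer is undone by the verifier, so $q_k=q_{k-1}$. A rotation layer is inverted by Pauli $X$ gates, which gives

$$C_k^\dagger=C_{k-1}^\dagger\,X^{\otimes n}\,C_k\,C_{k-1}^\dagger\,X^{\otimes n},\qquad q_k+1=2(q_{k-1}+1).$$

One use of $U_k=C_kC_{k-1}^\dagger$ therefore costs at most $2^h$ queries. A last layer of rotations costs $2^{h-1}$.

For fault detection, apply $U_d$ to $|+\rangle^{\otimes n}$ and measure qubit 1 in the $X$ basis. The error probability is at most $\sin^2(1/2)<1/3$.

For reconstruction, process the layers in order. By [1, Lemma 1], a layer from a fixed finite gate set is identified from $O(\log(nd/\delta))$ uses, with failure probability at most $\delta/d$. A rotation layer applied to $|+\rangle^{\otimes n}$ gives $\langle X_j\rangle=\cos2\theta_j$ and $\langle Y_j\rangle=-\sin2\theta_j$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(nd/\delta))$ uses estimate all its angles with the same failure probability. ∎

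## V. Discussions & Related Work

The efficiency of [1] depends on undoing earlier layers accurately as a whole. Vanishing error per gate does not ensure this, and Theorem 1 shows that no other use of interruption avoids the difficulty. The obstacle is the direction of access: with inverse queries, $C_dC_{d-1}^\dagger$ exposes the fault in two queries.

Our hard circuits are specially constructed and use long-range gates. We make no claim about typical circuits, or about verifiers that can insert gates inside a run. We also do not determine the optimal dependence on $n$. Zhao et al. [6] learn a circuit of $O(nd)$ gates to constant average-case accuracy with $\widetilde O(nd)$ queries. Applying this to $C_{d-1}$ and $C_d$ solves fault detection at small tolerance. Whether unrestricted verifiers need $n^{\Omega(1)}$ queries at polylogarithmic depth remains open.

Gong et al. [7] estimate many time-dependent coherent signals with logarithmically many samples, in the regime where the sum of their squared strengths is small. Our errors are individually small but lie far outside that regime. Kordonowy and Watkins [8] reconstruct shallow all-to-all circuits without interruption, for suitable discrete random ensembles. The black-box lower bound of [2] concerns diamond distance and does not allow prefix queries.

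Tang and Wright [4] separate forward from inverse access using diagonal unitaries with independent random entries. Ma and Huang [9] describe a Haar-random unitary by recording query paths. These ideas inform our ledger analysis. Our setting requires further arguments because the circuits are shallow, the verifier controls all auxiliary qubits, and every prefix is available. In particular, the verifier can remove entries from the ledger.

Chen [10] bounds the queries needed after an input arrives in exact unitary inversion, even with a precomputed program state. Lemma 6 concerns a related limitation on precomputation. Its form is an approximate analogue, with amplitude overhead, of the factorization of semicausal channels by Eggeling, Schlingemann and Werner [11]. Round elimination comes from communication complexity [12], and Girish et al. [13] prove adaptivity separations for Boolean quantum oracles. To our knowledge, no earlier lower bound excludes $\mathrm{poly}(d,\log n)$ queries for gate-by-gate verification of interruptible circuits.

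## VI. Appendix

### A. Proof of Lemma 1

We follow the depth-two code construction of Gál et al. [14], and then apply the standard cancellation of unknown work bits [15].

For $0\le j\le\lfloor\log s\rfloor$, choose a group of $n_j=\lceil K_02^j\log s\rceil$ random parities. Each parity includes each message bit independently with probability $2^{-j-1}$. A message of weight $w\in[2^j,2^{j+1})$ makes such a parity odd with probability

$$\tfrac12\big(1-(1-2^{-j})^w\big)\in[0.3,0.5].$$

By Hoeffding's inequality, the fraction of odd parities in group $j$ lies in $[1/4,3/4]$, except with probability $2e^{-n_j/200}$. There are at most $(s+1)^{2^{j+1}}$ such messages. For a large constant $K_0$, the property holds for all messages and their groups with probability at least $3/4$. The expected number of wires is $O(s\log^2s)$. By Markov's inequality, we can fix a choice that has the property and $O(s\log^2s)$ wires.

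Form each output bit by adding $q=\lceil\log(2/\beta)\rceil$ independent uniform choices from every group. For a nonzero message, the expected sign of this bit has modulus at most $2^{-q}\le\beta/2$. Take $N=O(s/\beta^2)$ independent output bits. Hoeffding's inequality and a union bound over messages give a choice with bias at most $\beta$ for every nonzero message. The total number of wires and gates is $W=O(s\beta^{-3}\log^2s)$.

With a work register initialized to zero, binary fan-out and parity trees compute $E\xi$ there in depth $O(\log W)$, using $O(W)$ qubits. Add the result to $u$ and reverse the computation. All gates are CNOTs, and $\xi$ is never a target.

On an arbitrary work value $v$, this circuit restores $v$ and adds $E\xi+E'v$ to $u$, for some linear map $E'$. Run it again with the gates controlled by $\xi$ deleted. The second run adds $E'v$, so the net change is $E\xi$. ∎

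## References

[1] K. Li, P. Yan, H. Jiang and N. Yu, "Towards efficient verification of computation in quantum devices," arXiv:2508.00262, 2025.

[2] H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau and J. R. McClean, "Learning shallow quantum circuits," STOC, 2024.

[3] M. Zhandry, "How to record quantum queries, and applications to quantum indifferentiability," CRYPTO, 2019.

[4] E. Tang and J. Wright, "Amplitude amplification and estimation require inverses," arXiv:2507.23787, 2025.

[5] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," SIAM J. Appl. Math. 49, 1989.

[6] H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro, "Learning quantum states and unitaries of bounded gate complexity," arXiv:2310.19882, 2023.

[7] W. Gong, B. Ye, D. K. Mark and S. Choi, "Robust multiparameter estimation using quantum scrambling," arXiv:2601.23283, 2026.

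[8] S. Kordonowy and J. Watkins, "Proper learning of shallow all-to-all quantum circuits," arXiv:2608.20162, 2026.

[9] F. Ma and H.-Y. Huang, "How to construct random unitaries," STOC, 2025.

[10] Y.-A. Chen, "Consuming catalysts cannot beat the processing query bounds for unitary transposition and inversion," arXiv:2610.12664, 2026.

[11] T. Eggeling, D. Schlingemann and R. F. Werner, "Semicausal operations are semilocalizable," Europhys. Lett. 57, 2002.

[12] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson, "On data structures and asymmetric communication complexity," J. Comput. Syst. Sci. 57, 1998.

[13] U. Girish, M. Sinha, A. Tal and K. Wu, "The power of adaptivity in quantum query algorithms," arXiv:2311.16057, 2023.

[14] A. Gál, K. A. Hansen, M. Koucký, P. Pudlák and E. Viola, "Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates," STOC, 2012.

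[15] A. Barenco et al., "Elementary gates for quantum computation," Phys. Rev. A 52, 1995.
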